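\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathrm{U}}

\title{A direct proof of the hidden convexity of quadratic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huy, Hung, Nghi, Tuan and Tuyen showed that, under a recession condition, the image of a quadratic system becomes convex when the nonnegative orthant is added to it. Their proof compares the optimal value functions of two parametric quadratic programs. We prove the same theorem from the definition of convexity and one application of the intermediate value theorem. No optimization problem, compactness argument or case distinction is needed. The argument also gives a short proof of the hidden convexity of two arbitrary quadratic functions.
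\end{abstract}

\section{Introduction}

Many nonconvex quadratic programs have the duality properties of convex ones. For quadratic functions $f,g_1,\ldots,g_m$ on $\R^n$, this can often be traced to the set
\[
\U(f,g_1,\ldots,g_m):=\{(f(x),g_1(x),\ldots,g_m(x)):x\in\R^n\}+\R^{m+1}_+ .
\]
When this set is convex and Slater's condition holds, separation yields the S-lemma and strong duality (see \cite{DH}).

For $m=1$ the set is always convex. This fact descends from the theorems of Dines \cite{Dines} and Polyak \cite{Polyak}, and it is treated in \cite{TT,FO,HHNTT}.

For $m\ge2$ convexity can fail \cite[Example~2.1]{JL}. Jeyakumar and Li \cite{JL} obtained it for one ball constraint and several linear constraints under a dimension condition, and Bomze, Jeyakumar and Li \cite{BJL} allowed a second quadratic constraint. Huy, Hung, Nghi, Tuan and Tuyen \cite[Theorem~3.1]{HHNTT} then covered any number of convex quadratic constraints, one of them strictly convex, under a condition on a recession cone. Their theorem is the subject of this note. A later paper of Tuan and Huy \cite{TH} characterizes convexity for three homogeneous forms, a setting that does not contain the present one.

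The only proof of the theorem known to us is the one in \cite{HHNTT}, which follows the route of \cite{JL}. Let $g_{i_0}$ be the strictly convex constraint and let $F=f+\lambda g_{i_0}$ be convex. One minimizes both $f$ and $F$ subject to $g_i\le\omega_i$, $i=1,\ldots,m$. Minimizers exist by compactness, and a minimizer of $F$ is moved along a recession direction until $g_{i_0}=\omega_{i_0}$. For $\lambda\ge0$, it follows that the two optimal values differ by $\lambda\omega_{i_0}$. One then invokes the convexity of the value function of a convex program, and identifies $\U(f,g_1,\ldots,g_m)$ with the epigraph of the value function of $f$. The case $\lambda<0$ is handled separately in the revised version of \cite{HHNTT}.

This note makes two contributions:

$\bullet$ We prove the theorem, under the same assumptions, without minimizers or value functions. Given two points, we start from a convex combination of them and move along the recession direction until $g_{i_0}$ equals the corresponding average of its two values. The term $\lambda g_{i_0}$ then cancels from the convexity inequality for $F$, whatever the sign of $\lambda$.

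$\bullet$ We deduce the case of two arbitrary quadratic functions from the same argument. This replaces the closedness argument and the theorem of the alternative used in \cite[Section~4]{HHNTT}.

The convexification $F$ and the move along a recession direction are not ours. They are familiar from the ``hard case'' of the trust-region problem \cite{MS}, and they are applied to minimizers in \cite{JL,BJL,HHNTT} and by Ho-Nguyen and K{\i}l{\i}n\c{c}-Karzan \cite{HK}. What we change is where the move starts and where it stops, and this makes the other steps unnecessary.

Section~2 fixes the notation and recalls two elementary facts. Section~3 contains the proof of the theorem, and Section~4 treats two quadratic functions.

\section{Notation and preliminaries}

Inequalities between vectors are read componentwise. For a symmetric matrix $Q$, we write $Q\succeq0$ if it is positive semidefinite and $Q\succ0$ if it is positive definite. Put $I:=\{1,\ldots,m\}$ and
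\[
f(x):=x^TAx+a^Tx+\alpha,\qquad g_i(x):=x^TB_ix+b_i^Tx+\beta_i\quad(i\in I),
\]
where $A$ and the $B_i$ are symmetric $n\times n$ matrices, $B_i\succeq0$, $a,b_i\in\R^n$ and $\alpha,\beta_i\in\R$. Square brackets around a system of inequalities denote its solution set.

A map $G:X\to\R^k$ is \emph{convexlike}, in the sense of Fan \cite{Fan}, if for all $x,y\in X$ and $\theta\in[0,1]$ there is $w\in X$ with
\begin{equation}\label{eq:like}
G(w)\le(1-\theta)G(x)+\theta G(y).
\end{equation}
In that case $G(X)+\R^k_+$ is convex, because $u\ge G(x)$ and $u'\ge G(y)$ imply $(1-\theta)u+\theta u'\ge G(w)$.

The recession cone $S^\infty$ of a nonempty closed convex set $S\subset\R^n$ consists of all $v$ such that $x+tv\in S$ whenever $x\in S$ and $t\ge0$. We call a function $h$ \emph{nonincreasing along $v$} if $h(x+tv)\le h(x)$ for all $x\in\R^n$ and $t\ge0$. The following fact is standard; we include its proof.

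\begin{lemma}[{see \cite[Theorem~8.6]{Rock}}]\label{lem}
If $h:\R^n\to\R$ is convex and continuous, and $h\le0$ on a nonempty closed convex set $S$, then $h$ is nonincreasing along every $v\in S^\infty$.
\end{lemma}

\begin{proof}
Fix $s\in S$, $x\in\R^n$ and $t\ge0$. For $0<\varepsilon<1$ the point $s+(t/\varepsilon)v$ lies in $S$, so convexity gives $h((1-\varepsilon)x+\varepsilon s+tv)\le(1-\varepsilon)h(x)$. Let $\varepsilon\to0$.
\end{proof}

\section{Main results}

We state the theorem with the assumptions of \cite{HHNTT}. Nonemptiness in $(\mathrm H_2)$ is required by the definition of the recession cone, and it is explicit in the revised version of that paper.

\begin{theorem}[{\cite[Theorem~3.1]{HHNTT}}]\label{main}
Let $i_0\in I$, $I_0:=I\setminus\{i_0\}$ and $\lambda\in\R$. Assume that $B_{i_0}\succ0$ and that
\begin{description}
\item[$(\mathrm H_1)$] $A+\lambda B_{i_0}\succeq0$;
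\item[$(\mathrm H_2)$] $S:=[f+\lambda g_{i_0}\le0,\ g_i\le0,\ i\in I_0]$ is nonempty and $S^\infty\ne\{0\}$.
\end{description}
Then $\U(f,g_1,\ldots,g_m)$ is convex.
\end{theorem}

\begin{proof}
Put $g:=g_{i_0}$ and $F:=f+\lambda g$, and choose $0\ne v\in S^\infty$. The functions $F$ and $g_i$, $i\in I_0$, are convex, and by Lemma~\ref{lem} they are nonincreasing along $v$.

Let $x,y\in\R^n$ and $\theta\in[0,1]$. Set $z:=(1-\theta)x+\theta y$, and write $\bar h:=(1-\theta)h(x)+\theta h(y)$ for any function $h$. Since $B_{i_0}\succ0$, we have $g(z)\le\bar g$ and $g(z+tv)\to+\infty$ as $t\to+\infty$. By the intermediate value theorem, some point $w=z+tv$ with $t\ge0$ satisfies
\[
g(w)=\bar g .
\]
At this point, $g_i(w)\le g_i(z)\le\bar g_i$ for $i\in I_0$, and
\[
f(w)=F(w)-\lambda\bar g\le F(z)-\lambda\bar g\le\bar F-\lambda\bar g=\bar f .
\]
Thus $G=(f,g_1,\ldots,g_m)$ satisfies \eqref{eq:like}, and $\U(f,g_1,\ldots,g_m)$ is convex.
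\end{proof}

\begin{remark}\label{rem}
The second paragraph of the proof applies to any continuous functions $f,g_1,\ldots,g_m$ on $\R^n$, quadratic or not, provided that for some $i_0$, $\lambda$ and $v$:
\begin{itemize}
\item[(a)] $f+\lambda g_{i_0}$ and $g_i$, $i\in I_0$, are convex and nonincreasing along $v$;
\item[(b)] $g_{i_0}$ is convex, and $g_{i_0}(z+tv)\to+\infty$ as $t\to+\infty$ for every $z$.
\end{itemize}
\end{remark}

This form is convenient for the trust-region system with linear inequalities,
\[
h_1(x):=\|x-x_0\|^2-\rho,\qquad h_i(x):=b_i^Tx-\beta_i\quad(i=2,\ldots,m),
\]
where $x_0\in\R^n$ and $\rho>0$. The assumption below is called $(\mathrm H_3)$ in \cite{HHNTT}. For the unit ball it appears in \cite[Condition~2.1]{HK}, where it ensures the tightness of a convex relaxation.

\begin{corollary}[{\cite[Proposition~3.2]{HHNTT}}]
Let $\mu$ be the least eigenvalue of $A$. If some $v\ne0$ satisfies
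\[
Av=\mu v,\qquad(a+2\mu x_0)^Tv\le0,\qquad b_i^Tv\le0\quad(i=2,\ldots,m),
\]
then $\U(f,h_1,\ldots,h_m)$ is convex.
\end{corollary}

\begin{proof}
The function $F:=f-\mu h_1$ is convex, and $F(x+tv)=F(x)+t(a+2\mu x_0)^Tv$. Also, $h_i(x+tv)=h_i(x)+t\,b_i^Tv$ for $i\ge2$. Hence Remark~\ref{rem} applies with $i_0=1$ and $\lambda=-\mu$.
\end{proof}

The first example below displays the point $w$. The second shows that the argument still works when the minimizers used in \cite{HHNTT} do not exist.

\begin{example}
Take $f(x)=-x^2+x$, $h_1(x)=x^2-1$ and $h_2(x)=x$ on $\R$, as in \cite{HHNTT}. With $\lambda=1$ and $v=-1$, the construction gives
\[
w=-\sqrt{(1-\theta)x^2+\theta y^2}\le z .
\]
Then $h_1(w)=\bar h_1$, and both $f(w)-\bar f$ and $h_2(w)-\bar h_2$ equal $w-z\le0$.
\end{example}

\begin{example}
Take $f(x)=e^{x_2}-x_1^2$ and $g_1(x)=x_1^2$ on $\R^2$. Remark~\ref{rem} applies with $\lambda=1$ and $v=(1,0)$, and indeed
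\[
\U(f,g_1)=\{(r,\omega):\omega\ge0,\ r>-\omega\}
\]
is convex. Neither $f$ nor $f+g_1$ attains its infimum on $[g_1\le\omega]$ for any $\omega\ge0$, and $\U(f,g_1)$ is not the epigraph of the value function.
\end{example}

\section{Hidden convexity of two quadratic functions}

In this section neither function is assumed to be convex. We reduce to one variable as in \cite{HHNTT}. The argument of Section~3 then settles the one case that is not immediate.

\begin{theorem}[{see \cite[Corollary~10]{TT}, \cite{FO}, \cite[Theorem~4.1]{HHNTT}}]
For any quadratic functions $f,g$ on $\R^n$ and any affine subspace $M\subset\R^n$, the set $C:=\{(f(x),g(x)):x\in M\}+\R^2_+$ is convex.
\end{theorem}

\begin{proof}
Let $u,u'\in C$, say $u\ge(f(x),g(x))$ and $u'\ge(f(y),g(y))$ with $x,y\in M$. For $s\in\R$ put
\[
\phi(s):=f(x+s(y-x)),\qquad\psi(s):=g(x+s(y-x)).
\]
Since $u,u'\in\U(\phi,\psi)\subset C$, it suffices to show that $\U(\phi,\psi)$ is convex. Let $p$ and $q$ be the coefficients of $s^2$ in $\phi$ and $\psi$. By symmetry we may assume $p\le q$.

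\emph{Case 1: $p\ge0$.} Both functions are convex, so $(\phi,\psi)$ is convexlike.

\emph{Case 2: $p<0<q$.} The function $\phi-(p/q)\psi$ is affine, hence nonincreasing along $v=1$ or along $v=-1$. Remark~\ref{rem} applies with $\lambda=-p/q$.

\emph{Case 3: $p<0$ and $q\le0$.} Given $s$, choose $v=\pm1$ with $v\psi'(s)\le0$. Then $\psi(s+tv)\le\psi(s)$ for all $t\ge0$, while $\phi(s+tv)\to-\infty$ as $t\to+\infty$. Hence $\U(\phi,\psi)=\R\times(\psi(\R)+\R_+)$, which is a product of intervals.
\end{proof}

\section{Conclusions}

Under $(\mathrm H_1)$ and $(\mathrm H_2)$, with $B_{i_0}\succ0$, hidden convexity can be checked directly on pairs of points. The required third point is found by solving the scalar quadratic equation $g_{i_0}(z+tv)=\bar g_{i_0}$. The same construction covers the trust-region system with linear inequalities, the main case of the theorem on two quadratic functions, and the nonquadratic systems of Remark~\ref{rem}.

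\end{document}
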